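# The Price of Index-Based Client Scheduling for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless federated learning (FL), an access point decides in each round which available clients to wait for. Standard schedulers rank the clients by an index built from their past participation, such as a latency estimate, an age or a fairness queue. This paper determines how much training time that design can lose. For strongly convex problems with condition number $\kappa$, the worst-case loss is a factor $\kappa^{1/4}$, up to logarithms. In every network with independent, identically distributed rounds, a memoryless scheduler with suitable fairness quotas is within this factor of the optimum. Conversely, we construct a network in which training is possible in time $\tilde O(\kappa^{1/2})$, while every index scheduler needs $\tilde\Omega(\kappa^{3/4})$, whatever optimizer it is paired with. The faster scheduler favors clients that were also available in recent rounds. If data heterogeneity is bounded, the loss is not bounded by any function of $\kappa$: accuracy $\epsilon$ can take $\tilde\Omega(1/\epsilon)$ rounds instead of $\tilde O(\sqrt\kappa)$. The proofs rest on a formula for the optimal training time when scheduler and optimizer are designed together.

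**Index Terms**—Federated learning, client scheduling, fairness constraint, client availability, lower bounds

## I. Introduction

FL trains a shared model on data that stay with the clients [2]. Over a wireless network, only some clients can be reached in a given round, the channels are limited, and a round lasts until its slowest participant replies. The client scheduling (CS) rule therefore affects both the length of a round and the number of rounds.

Xia *et al.* [1] posed the problem of minimizing the total wall-clock time of training. To make it tractable, they treated the number of rounds as given and minimized latency subject to a participation quota for each client. Their CS-UCB-Q algorithm, which builds on [3], ranks clients by a confidence bound plus a virtual queue. Its benchmark is the best policy that looks only at the currently available set. Such policies lose nothing for long-run averages [4], but training time is not a long-run average.

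Other work falls into three groups. The first tunes selection rules to minimize a convergence bound [5]–[7]. The second adapts training to unavailable or correlated clients [8], [9]. The third proves optimality over broad classes of algorithms, either for finite sums with free access to the components [10] or for workers computing in parallel [11], [12]. These results do not say what is lost by ranking clients according to their participation records.

We answer this question. The loss comes from correlated availability. Clients that appear together may share a bias in their data, and hearing more of them does not remove it. It can be cancelled by hearing the few clients that belong to several recent available sets. Participation records do not identify those clients.

The paper makes four contributions.

- We determine the optimal training time, up to logarithms, for every joint law of availability and latency, with the scheduler free to adapt (Theorems 1 and 2).
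- We show that a memoryless scheduler is always within $\tilde O(\min\{\kappa^{1/4},\sqrt N\})$ of this optimum, where $N$ is the number of channels (Theorem 3).
- As the main result, we show that no index scheduler can improve the exponent $1/4$ (Theorem 4).
- Under bounded heterogeneity, we prove an unbounded loss even with equal latencies and far more clients than channels (Theorem 5).

Several tools come from earlier work. Algorithm 1 combines the anchoring of Katyusha [13] with nested variance reduction [14]. The factor $\kappa^{1/4}$ in Theorem 3 reflects the known tradeoff between full and sampled gradients [13], [15]. Worst-case averaging under a given sampling law, and its semidefinite dual, are from [16], [17]. Lemma 1 uses randomized telescoping [18]. The lower bounds use Nesterov's chain [19] and a random rotation in the spirit of [20]. The tensor-product form of the chain and the scheduler in Algorithm 2 are developed here.

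Section II sets up the model. Section III treats unrestricted schedulers, Section IV treats index schedulers, and Section V concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

An access point (AP) and a set $\mathcal K$ of $K\ge2$ clients minimize $G(x)=\sum_k\varpi_kG_k(x)$, starting from $x=0$.

**Assumption 1.** Each $G_k$ is convex and $L_k$-smooth, and $G$ is $\Phi$-strongly convex.

Put $f_k=\varpi_kG_k/\Phi$ and $F=\sum_kf_k$. Then $F$ is $1$-strongly convex, and $f_k$ is $\kappa_k$-smooth with $\kappa_k=\varpi_kL_k/\Phi>0$. Write
$$\kappa(\mathcal B)=\sum_{k\in\mathcal B}\kappa_k,\qquad \kappa=\kappa(\mathcal K),\qquad \Lambda=\ln(K\kappa),\qquad \Delta(x)=F(x)-F(x^*),$$
where $x^*$ is the minimizer. We assume $\kappa\ge2$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\Lambda$ and $\ln(1/\epsilon)$.

### A. Training Latency

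In round $t$ the AP schedules a set $\mathcal S(t)$ of at most $N$ clients and sends each at most two points. Client $k$ returns its gradients at these points after time $\tau_k(t)\ge\tau_{\min}>0$. It is *heard* if $\tau_k(t)\le\tau_{\max}$. The round lasts
$$\min\Big\{\tau_{\max},\ \max_{k\in\mathcal S(t)}\tau_k(t)\Big\},$$
or $\tau_{\min}$ if nobody is scheduled. Our lower bounds also hold with any fixed number of points per round.

### B. Availability Constraint

The AP sees the available set $\mathcal A(t)$ and must choose $\mathcal S(t)\subseteq\mathcal A(t)$. The pairs $(\mathcal A(t),(\tau_k(t))_k)$ are independent and identically distributed (i.i.d.) over rounds, with arbitrary dependence within a round. Each client is available and on time with positive probability. The AP decides between rounds whether to stop.

### C. Fairness Constraint and Index Schedulers

The fairness constraint of [1] requires each client $k$ to be scheduled in a long-run fraction at least $c_k$ of the rounds. An *$\mathcal A$-only policy* draws $\mathcal S(t)$ from a distribution that depends only on $\mathcal A(t)$. We study a much larger class.

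**Definition 1.** An *index scheduler* gives each available client $k$ an index that is a function of $k$, $t$, $\mathcal A(t)$, the algorithm's random seed, and the history up to the last round in which $k$ was scheduled. It schedules the clients with the highest indices, breaking ties by label. The number it schedules may depend on everything the AP knows.

The class contains all $\mathcal A$-only policies, round robin, oldest-first scheduling, both algorithms of [1], and the top-$N$ rule of [5]. An index may even use the gradients a client has reported. It may not use the rounds that the client has sat out since its last participation, beyond counting them.

### D. Problem Formulation

An *algorithm* consists of a scheduler and arbitrary rules for choosing the points and the output $\hat x$. It may be randomized, and it knows the network law and the $\kappa_k$. Fix $0<\epsilon\le10^{-3}$. An algorithm is *accurate* if $\mathbb E\Delta(\hat x)\le\epsilon\Delta(0)$ for all losses satisfying Assumption 1, in every dimension.

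Let $W^*$ be the infimum, over accurate algorithms, of the worst-case expected wall-clock time. Let $W^{\rm idx}$ be the same infimum over those that use an index scheduler. The *price of index scheduling* is $W^{\rm idx}/W^*$.

## III. Unrestricted Scheduling

### A. Problem Reformulation

We compare training with the task of adding up one number per client. An *averaging protocol* schedules rounds without looking at any data, stops, and outputs weights $w_k$ that vanish on the clients it has not heard. Its *risk* is the least $q$ such that
$$\mathbb E\Big(\sum_k(w_k-1)\phi_k\Big)^2\le q\sum_k\frac{\phi_k^2}{\kappa_k}\quad\text{for all }\phi\in\mathbb R^K.\tag{1}$$
Applied to each coordinate, (1) extends to vectors $\phi_k$. The protocol is *unbiased* if $\mathbb Ew_k=1$ for all $k$.

Let $T(q)$ be the infimum of the expected durations of protocols with risk at most $q$. Thus $T(0)$ is the time needed to hear everyone, and $T(q)=0$ for $q\ge\kappa$. Define
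$$\Psi=T(0)+\sup_{q\ge1}\sqrt q\,T(q).\tag{2}$$

**Lemma 1.** For every $q>0$ there is an unbiased protocol with risk at most $28q$ and expected duration at most $8\Psi/\sqrt q$.

*Proof:* See Appendix A.

### B. Proposed Algorithm

Let $J=\lceil\log_2(16\sqrt\kappa)\rceil$, $n=2^J$ and $\gamma=8/n$. A stage consists of $n$ steps. Level $j\in\{0,\dots,J\}$ divides them into $2^j$ consecutive blocks of length $n_j=2^{J-j}$. Put
$$\beta_j=\frac1{Jn_j}\ \ (j<J),\qquad\beta_J=1-\sum_{j<J}\beta_j,\qquad q_j=\frac{4^j}{1536J^2}.$$
Level $0$ uses a protocol of risk $0$. Level $j\ge1$ uses an unbiased protocol of risk at most $q_j$.

**Algorithm 1** (one stage, started from $x_0$).

For $s=1,\dots,n$:

1. Let $u_j$ and $v_j$ be the averages of the iterates $y$ and $z$, respectively, over the previous level-$j$ block. During the first block, both equal $x_0$.
2. Set $x_s=\gamma v_J+(1-\gamma)\sum_j\beta_ju_j$. Let $p_j=u_j$ for $j<J$, and $p_J=x_s$.
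3. For each level $j$ whose block begins at step $s$, run its protocol afresh and set $g_j=\sum_kw_k[\nabla f_k(p_j)-\nabla f_k(p_{j-1})]$. The second gradient is omitted for $j=0$. Keep the other $g_j$ unchanged.
4. Set $z_s=\sum_j\beta_jv_j-\gamma\sum_jg_j$ and $y_s=\gamma z_s+(1-\gamma)\sum_j\beta_ju_j$.

Return $\bar y=\frac1n\sum_sy_s$, which starts the next stage.

### C. Bounds on Training Time

**Theorem 1.** With $\lceil\log_2(1/\epsilon)\rceil$ stages, Algorithm 1 is accurate, and
$$W^*\le C\,\Psi\ln^2\kappa\,\ln(1/\epsilon).$$

*Proof:* See Appendix A.

**Theorem 2.** In every network, $W^*\ge c\,\Psi/\Lambda^{5/2}$.

*Proof:* See Appendix B.

Hence the optimal training time is $\tilde\Theta(\Psi)$. It can be attained without the scheduler ever looking at a gradient.

## IV. Index-Based Scheduling

### A. Upper Bound on the Price

For an $\mathcal A$-only policy, let $\bar\tau$ be the mean round duration. Let $h(\mathcal B)$ be the probability that a round hears some member of $\mathcal B$. The policy *serves $\mathcal B$ with period $\Gamma$* if
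$$h(\mathcal B)\ge\big(1+\sqrt{\kappa(\mathcal B)}\big)\,\bar\tau/\Gamma.\tag{3}$$

**Theorem 3.** The following hold in every network.

(a) Some $\mathcal A$-only policy serves all nonempty sets with a period $\Gamma\le C\Lambda\Psi$.

(b) If an $\mathcal A$-only policy serves all single clients with period $\Gamma$, then an accurate algorithm using this policy takes expected time at most $C\Lambda^3\sqrt N\,\Gamma\ln(1/\epsilon)$. If it serves all nonempty sets, $\sqrt N$ can be replaced by $\kappa^{1/4}$.

Consequently,
$$W^{\rm idx}\le C\Lambda^{13/2}\ln(1/\epsilon)\,\min\{\kappa^{1/4},\sqrt N\}\;W^*.$$

*Proof:* See Appendix C.

When no deadline is missed, (3) for single clients is the fairness constraint of [1] with $c_k\propto1+\sqrt{\kappa_k}$. With these quotas and few channels, fairness-constrained latency minimization is therefore a sound substitute for the original problem.

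### B. Proposed Algorithm for Correlated Availability

Give each client $d\ge2$ attributes with $M$ values each. Thus $\mathcal K=\{1,\dots,M\}^d$, and we take $\kappa_k=\kappa/K$. A *slice* of attribute $i$ is a set $\{k:k_i=a\}$. In the networks below, the available set is usually or always a uniformly random slice, and no deadline is missed.

**Algorithm 2** (an averaging protocol).

For $i=1,\dots,d$:

1. Idle until the available set is a slice of attribute $i$. Record its value $a_i$.
2. For each $I\subseteq\{1,\dots,d\}$ with largest element $i$, draw $5^d$ clients independently and uniformly from $\{k:k_j=a_j\text{ for all }j\in I\}$. Schedule all clients drawn.
3. For each draw made for $I$, add $K\omega_I/5^d$ to the weight of the client drawn, where $\omega_I=(-1)^{|I|+1}2^{d-|I|}/(2^d-1)$. All weights start at zero.

For $d=2$, the mean is estimated by two thirds of a row mean, plus two thirds of a column mean, minus one third of the value where they cross.

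**Lemma 2.** Algorithm 2 is unbiased, schedules at most $10^d$ clients per round, and has risk at most $4^{1-d}\kappa$.

*Proof:* See Appendix D.

The risk falls exponentially in the number of slices used. For an index scheduler, each slice contributes one uncancelled bias, and the risk falls only in inverse proportion to their number.

### C. Lower Bound on the Price

Let $R=2^d$, $\kappa=R^2$, $M=2d\cdot160^d$ and $N=K/2$, so that $\Lambda=O(\ln^2\kappa)$. Consider the following network.

- In each round, all clients are available with probability $1/R$. Otherwise a uniformly random slice is available.
- Latencies are independent of each other and of availability. Each equals $\tau_{\max}=R$ with probability $20^{-d}$, and $\tau_{\min}=1$ otherwise.

**Theorem 4.** For all sufficiently large $d$, this network satisfies
$$W^*\le C\kappa^{1/2}\ln^4\kappa\,\ln\frac1\epsilon,\qquad W^{\rm idx}\ge\frac{c\,\kappa^{3/4}}{\ln^{3/2}\kappa}\ln\frac1\epsilon .$$

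*Proof:* See Appendix D.

Theorems 3 and 4 show that the worst-case price of index scheduling is $\tilde\Theta(\kappa^{1/4})$.

Stronger fairness constraints cannot remove this loss. The fast schedule repeats i.i.d. stages, so the construction in Appendix C gives an $\mathcal A$-only policy with the same long-run frequency of every pair $(\mathcal A,\mathcal S)$. The two schedules have the same mean latency and meet the same long-run quotas, for individuals and for groups. Yet the first supports training in time $\tilde O(\kappa^{1/2})$, and the second requires $\tilde\Omega(\kappa^{3/4})$.

### D. Bounded Heterogeneity

Under Assumption 1 alone, essentially every client must be heard. This is unnecessary when the local data are not too different.

**Assumption 2.** $\Delta(0)\le1$ and $\sum_k\|\nabla f_k(x^*)\|^2/\kappa_k\le1$.

**Theorem 5.** For every $\kappa\ge2$ and $\epsilon\le10^{-3}$ there is a network with unit latencies, $N\le\sqrt K$ and $\ln K=O(\ln^2(\kappa/\epsilon))$ in which the following holds. Under Assumptions 1 and 2, some algorithm attains $\mathbb E\Delta(\hat x)\le\epsilon$ in at most $C\sqrt\kappa\ln^3(\kappa/\epsilon)$ expected rounds. Any algorithm that does so with an index scheduler needs at least $c/(\epsilon\ln(\kappa/\epsilon))$ expected rounds in the worst case.

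*Proof:* See Appendix E.

## V. Conclusions

Ranking clients by their participation records can slow training by a factor $\kappa^{1/4}$ and by no more, up to logarithms. Under bounded heterogeneity, it can turn a polylogarithmic dependence on the accuracy into a nearly linear one. In both examples, remembering past availability removes the loss.

These are worst-case results, proved on constructed networks with quasi-polynomially many clients. They assume exact gradients, i.i.d. rounds and a known network law. Learning and computing near-optimal averaging protocols efficiently in a general network is not addressed here.

## Appendix A: Proof of Theorem 1

*Proof of Lemma 1.* Let $r_i=4^{-i}q$, and let $I\ge0$ be the first index with $r_I\le1$. By (2), for each $i\le I$ there is a protocol $P_i$ with risk at most $r_i$ and expected duration at most $2\Psi/\sqrt{r_i}$. We may take $P_I$ to have risk $0$.

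Run $P_0$. Then, independently for $i=1,\dots,I$, with probability $3^{-i}$ run fresh copies of $P_i$ and $P_{i-1}$ and add $3^i$ times the difference of their weights. The expected weights telescope to those of $P_I$, which equal $1$. The risk is at most
$$q+\sum_{i\ge1}3^i(\sqrt{r_i}+\sqrt{r_{i-1}})^2=28q.$$
The expected duration is at most $\frac{2\Psi}{\sqrt q}\big[1+\frac32\sum_{i\ge1}(2/3)^i\big]=8\Psi/\sqrt q$. ∎

Fix a step $s$. Let $e_j$ be $g_j$ minus its value with all weights equal to $1$, so that $\sum_jg_j=\nabla F(x_s)+\sum_je_j$. Convexity and smoothness of each $f_k$ give [19, Thm. 2.1.5]
$$D_j:=F(u_j)-F(x_s)-\langle\nabla F(x_s),u_j-x_s\rangle\ge\sum_k\frac{\|\nabla f_k(u_j)-\nabla f_k(x_s)\|^2}{2\kappa_k}.\tag{4}$$
Since $y_s-x_s=\gamma(z_s-v_J)$, smoothness and convexity of $F$ give
$$\Delta(y_s)\le\gamma\langle\nabla F(x_s),z_s-x^*\rangle+(1-\gamma)\sum_j\beta_j[\Delta(u_j)-D_j]+\frac{\kappa\gamma^2}2\|z_s-v_J\|^2.\tag{5}$$
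Here $\kappa\gamma^2/2\le1/8\le\beta_J/4$. The update of $z_s$ gives
$$\gamma\Big\langle\sum_jg_j,z_s-x^*\Big\rangle=\frac12\sum_j\beta_j\big(\|v_j-x^*\|^2-\|z_s-x^*\|^2-\|z_s-v_j\|^2\big).\tag{6}$$
By Young's inequality,
$$-\gamma\langle e_j,z_s-x^*\rangle\le-\gamma\langle e_j,v_j-x^*\rangle+\frac{\beta_j}4\|z_s-v_j\|^2+\frac{\gamma^2}{\beta_j}\|e_j\|^2.\tag{7}$$
The first term on the right has mean zero, because $v_j$, $p_j$ and $p_{j-1}$ are fixed before the level-$j$ protocol runs.

For $j\ge1$, (1) and (4) give $\mathbb E\|e_j\|^2\le4q_j\mathbb E(D_j+D_{j-1})$, with $D_J$ omitted because $p_J=x_s$. Also $\gamma^2q_j/\beta_j\le1/(24Jn_j)$. The total coefficient of $\mathbb ED_j$ arising from (7), for $j<J$, is therefore at most $\beta_j/2\le(1-\gamma)\beta_j$. Combining (5)–(7),
$$\mathbb E\Big[\Delta(y_s)+\tfrac12\|z_s-x^*\|^2\Big]\le\sum_j\beta_j\mathbb E\Big[(1-\gamma)\Delta(u_j)+\tfrac12\|v_j-x^*\|^2\Big]+\frac{\gamma^2}{\beta_0}\mathbb E\|e_0\|^2.$$

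Now sum over $s$. By convexity, $\sum_s\Delta(u_j)\le n_j\Delta(x_0)+\sum_s\Delta(y_s)$. The analogous bound holds for $\|v_j-x^*\|^2$. Since $\sum_j\beta_jn_j\le2$ and $\|x_0-x^*\|^2\le2\Delta(x_0)$, we obtain
$$\gamma\sum_s\mathbb E\Delta(y_s)\le4\Delta(x_0)+64J\,\mathbb E\|e_0\|^2.$$
As $\gamma n=8$,
$$\mathbb E\Delta(\bar y)\le\tfrac12\Delta(x_0)+8J\,\mathbb E\|e_0\|^2.\tag{8}$$

Level $0$ has risk $0$, so $e_0=0$ and each stage halves the expected error. By Lemma 1, a stage can be run in expected time at most $2\Psi+\sum_{j=1}^J2^j\cdot8\Psi\sqrt{28/q_j}\le CJ^2\Psi$. ∎

## Appendix B: Proof of Theorem 2

A *$\lambda$-frame*, for $\lambda>0$, consists of vectors $b_k$ and a unit vector $v$ in a Euclidean space $\mathcal H$ such that
$$\|b_k\|^2\le\kappa_k,\qquad\sum_k\langle b_k,v\rangle b_k=\lambda v.$$
A set of clients *exposes* the frame if the projection of $v$ on the span of their vectors has squared norm above $1/2$.

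Divide a run of an algorithm into consecutive *epochs*. An epoch is *completed* by the first round after which the clients heard during that epoch expose the frame. The algorithm is *$\sigma$-slow* if, for all losses and every epoch it starts,
$$\mathbb E[\text{time spent in the epoch}]\ge\sigma\Pr[\text{the epoch is completed}],\tag{9}$$
conditionally on its seed and on the earlier rounds.

**Lemma 3.** An accurate algorithm that is $\sigma$-slow for a $\lambda$-frame has worst-case expected time at least $\sigma n/2$, where
$$n=\big\lfloor c\sqrt\lambda\,\ln(1/\epsilon)/\ln(2+\lambda)\big\rfloor.$$

*Proof.* Assume $n\ge1$. Put $m=\lceil\log_2(2+\lambda)\rceil$ and $\ell=2n(m+1)$.

*Step 1: the losses.* Let $\mathcal X$ consist of the tuples $x=(x_0,\dots,x_\ell)$ with $x_i\in\mathcal H^{\otimes\ell}$. Let $P_{k,i}$ act as $b_kb_k^\top$ on the $i$-th tensor factor. Put $e=v^{\otimes\ell}$. Define the symmetric operator $H_k$ and the loss $f_k$ by
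$$\langle x,H_kx\rangle=\frac18\sum_{i=1}^\ell\langle x_i-x_{i-1},P_{k,i}(x_i-x_{i-1})\rangle,$$
$$f_k(x)=\frac12\langle x,H_kx\rangle+\frac{\kappa_k}\kappa\Big(\frac12\|x\|^2-\langle e,x_0\rangle\Big).$$
Since $0\preceq H_k\preceq(\kappa_k/2)I$ and $\kappa\ge2$, Assumption 1 holds.

Because $\sum_kP_{k,i}e=\lambda e$, the minimizer is $x_i^*=\alpha_ie$, where
$$\tfrac\lambda8(2\alpha_i-\alpha_{i-1}-\alpha_{i+1})+\alpha_i=\mathbb 1\{i=0\},\qquad\alpha_{-1}=\alpha_0,\quad\alpha_{\ell+1}=\alpha_\ell.$$
Thus $\sum_{i=0}^\ell\alpha_i=1$ and $\alpha_i\propto\cosh((\ell+\frac12-i)\vartheta)$, where $\cosh\vartheta=1+4/\lambda$. It follows that
$$\vartheta\le\sqrt{8/\lambda},\qquad\alpha_i\ge\alpha_0\exp(-\ell\vartheta),\qquad\alpha_0\ge\frac1{\ell+1},\qquad\Delta(0)=\frac{\alpha_0}2.\tag{10}$$

*Step 2: the reachable vectors.* Let $V_{i,t}$ be the span of all tensors $b_{k_1}\otimes\dots\otimes b_{k_i}\otimes\zeta$, where $\zeta$ is arbitrary and $k_1,\dots,k_i$ were heard in strictly increasing rounds up to $t$. Let $\mathcal X_t=\{x:x_i\in V_{i,t}\text{ for all }i\}$. This space contains $(e,0,\dots,0)$.

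We have $V_{i+1,t}\subseteq V_{i,t}$, and $P_{k,i+1}$ preserves $V_{i,t}$. If $k$ is heard in round $t$, then $P_{k,i}$ maps $V_{i-1,t-1}$ into $V_{i,t}$. Hence
$$\mathcal X_{t-1}+H_k\mathcal X_{t-1}\subseteq\mathcal X_t\quad\text{for every $k$ heard in round $t$.}\tag{11}$$

Suppose fewer than $n$ epochs are completed by round $t$. Let $\Pi_j$ project on the span of the $b_k$ heard so far in epoch $j$, omitting its completing round. Then $\|\Pi_jv\|^2\le1/2$. The vector $\psi_j=(I-\Pi_j^{\otimes m})v^{\otimes m}$ therefore satisfies
$$\langle\psi_j,v^{\otimes m}\rangle=\|\psi_j\|^2\ge1-2^{-m}.$$
Put
$$\psi=(\psi_1\otimes v)\otimes\dots\otimes(\psi_n\otimes v)\otimes v^{\otimes\ell/2}.$$

We claim that $\psi\perp V_{i,t}$ for $i\ge\ell/2$. Take a spanning tensor and cut its first $\ell/2$ factors into $n$ groups of $m+1$. Let $j$ be the first index for which the last factor of group $j$ comes from an epoch numbered at most $j$. Such an index exists, since $j=n$ qualifies. By minimality, all factors of group $j$ come from epoch $j$. Its first $m$ factors come from rounds before that of its last factor, so none comes from the completing round. Their product is thus orthogonal to $\psi_j$, which proves the claim.

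Consequently $\operatorname{dist}^2(e,V_{i,t})\ge\langle\psi,e\rangle^2/\|\psi\|^2\ge(1-2^{-m})^n$. Summing over $i\ge\ell/2$ and using (10), every $\xi\in\mathcal X_t$ satisfies
$$\|\xi-x^*\|^2\ge\Delta(0)\exp(-2\ell\vartheta-2n2^{-m})\ge\sqrt\epsilon\,\Delta(0).\tag{12}$$
The last step uses $2^{-m}\le\lambda^{-1/2}$ and a small enough constant $c$ in the definition of $n$.

*Step 3: arbitrary algorithms.* Assume the worst-case expected time is finite. Then there is a $t_0$, independent of the dimension, such that more than $t_0$ rounds are used with probability at most $1/8$.

Pass to $\mathcal X\otimes\mathbb R^D$ and fix a unit vector $o\in\mathbb R^D$. Replace $H_k$ by $H_k\otimes I$ and $e$ by $e\otimes o$, so that the minimizer becomes $x^*\otimes o$. Give the algorithm the losses $f_k(Q^\top x)$, where $Q$ is a uniformly random orthogonal map.

Within $t_0$ rounds the algorithm names at most $a_0=2Kt_0+1$ points, including its output. Let $g_1,\dots,g_{a_0}$ be independent standard Gaussian elements of $\mathcal X\otimes\mathbb R^D$, viewed as matrices with rows in $\mathbb R^D$. Let $\mathcal G_a$ be the span of the rows of $g_1,\dots,g_a$.

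We sample $Q$ gradually and maintain the following invariant. After $t$ rounds and $a$ named points, $Q$ has been fixed on $\mathcal Y=\mathcal X_t\otimes o+\mathcal X\otimes\mathcal G_a$. Given everything so far, it is a uniformly random isometry from $\mathcal Y^\perp$ onto $(Q\mathcal Y)^\perp$.

When the next point $x$ is named, $Q^\top$ sends its component orthogonal to $Q\mathcal Y$ in a uniformly random direction of $\mathcal Y^\perp$. We realize this direction by projecting $g_{a+1}$ on $\mathcal Y^\perp$. We then sample $Q$ on the space with $a+1$ in place of $a$, which contains $Q^\top x$. At the end of a round we likewise advance $t$. By (11), the new space contains $\nabla f_k(Q^\top x)$ for every query answered in that round. The replies are therefore determined, and the invariant persists.

If the algorithm stops after $t\le t_0$ rounds, then $Q^\top\hat x\in\xi\otimes o+\mathcal X\otimes\mathcal G_{a_0}$ for some $\xi\in\mathcal X_t$. Let $o'$ be the component of $o$ orthogonal to $\mathcal G_{a_0}$. This subspace is uniformly distributed and has bounded dimension, so for large $D$ we have $\|o'\|^2\ge1/2$ with probability at least $7/8$. Projecting on $\mathcal X\otimes\mathcal G_{a_0}^\perp$ gives
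$$\Delta(\hat x)\ge\tfrac12\|\xi-x^*\|^2\|o'\|^2.$$

Outside two events of probability at most $1/8$ each, (12) shows that completing fewer than $n$ epochs forces $\Delta(\hat x)\ge\sqrt\epsilon\Delta(0)/4$. By accuracy, this has probability at most $4\sqrt\epsilon\le1/4$. So $n$ epochs are completed with probability at least $1/2$. Summing (9) over the epochs proves the lemma. ∎

**Lemma 4.** Let $1\le q<\kappa$ and $B=\lceil\log_2(100\kappa)\rceil$. There is a $q/(144B)$-frame for which every algorithm is $T(q)/(2B)$-slow.

*Proof.* For a protocol, let $\delta_k=\sqrt{\kappa_k}(w_k-1)$. Its risk is $\max_Z\mathbb E\,\delta^\top Z\delta$, over positive semidefinite $Z$ of trace $1$. Note that $T(q)>0$, by (1) with $\phi_k=\kappa_k$.

Every protocol satisfies $(\text{expected duration})/T(q)+(\text{risk})/q\ge1$. The achievable finite pairs of expected duration and $\mathbb E\delta\delta^\top$ form a convex set, since protocols can be mixed. For a continuous biaffine function on two convex sets, one of them compact, the infimum and supremum can be exchanged [21]. Hence a single $Z$ satisfies
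$$(\text{expected duration})/T(q)+\mathbb E\,\delta^\top Z\delta/q\ge1\quad\text{for all protocols.}$$

Write $Z$ as the Gram matrix of vectors $a_k/\sqrt{\kappa_k}$. Then $\sum_k\|a_k\|^2/\kappa_k=1$ and $\delta^\top Z\delta=\|\sum_k(w_k-1)a_k\|^2$. Choosing the weights by orthogonal projection gives the following statement.

$(*)$ Every schedule needs expected time at least $T(q)/2$ to bring $\sum_ka_k$ within distance $\sqrt{q/2}$ of the span of the heard $a_k$.

Set aside the clients with $\|a_k\|/\kappa_k\le1/(10\kappa)$ or $\|a_k\|/\kappa_k>10$. Their norms sum to at most $0.2$. Split the others into at most $B$ classes $\mathcal B$, on each of which $\rho_{\mathcal B}/2<\|a_k\|/\kappa_k\le\rho_{\mathcal B}$. Put
$$r_{\mathcal B}=\tfrac14\rho_{\mathcal B}\sqrt{q\,\kappa(\mathcal B)/B}.$$
Call a class *resolved* when $\sum_{k\in\mathcal B}a_k$ is within $r_{\mathcal B}$ of the span of its heard members.

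Since $\sum\rho_{\mathcal B}^2\kappa(\mathcal B)\le4$, Cauchy–Schwarz gives $\sum r_{\mathcal B}\le\sqrt q/2$. Also $0.2+\sqrt q/2\le\sqrt{q/2}$. The classes can be resolved one after another, so by $(*)$ some class $\mathcal B$ takes expected time at least $\sigma=T(q)/(2B)$ under every schedule.

For this class, define
$$\tilde a_k=\frac{a_k}{\rho_{\mathcal B}\kappa_k},\qquad\bar a=\sum_{k\in\mathcal B}\frac{\kappa_k}{\kappa(\mathcal B)}\tilde a_k,\qquad\eta=\frac{r_{\mathcal B}}{\rho_{\mathcal B}\kappa(\mathcal B)}.$$
We have $\|\tilde a_k\|\le1$. The class is initially unresolved, so $\eta<\|\bar a\|\le1$. Let $v=(1,0)$, let $b_k=\frac13\sqrt{\kappa_k}(\eta,\tilde a_k-\bar a)$ on $\mathcal B$, and let $b_k=0$ elsewhere. This is a frame with $\lambda=\eta^2\kappa(\mathcal B)/9=q/(144B)$.

While the class is unresolved, some vector $\varphi$ with $\|\varphi\|<1$ and $\langle\varphi,\bar a\rangle=\eta$ is orthogonal to all heard $\tilde a_k$. Then $(1,\varphi)$ is orthogonal to all heard $b_k$, so the frame is not exposed. Exposure therefore takes expected time at least $\sigma$.

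Finally, fix the losses, the seed and the rounds before an epoch. The algorithm's behavior in that epoch is then just a schedule. Repeat it independently until one repetition completes the epoch. Wald's identity gives (9). ∎

It remains to treat $T(0)$. Run an accurate algorithm on the scalar losses $f_k=\kappa_kx^2/(2\kappa)$. Adding $x$ or $-x$ to one $f_k$ does not change the run unless $k$ is heard. Any fixed output has relative error at least $1$ on average over the two signs. So $k$ is missed with probability at most $\epsilon$. Repeating the run until everyone is heard shows that $T(0)\le(3+\log_2K)W^*$.

Now fix $1\le q<\kappa$ and apply Lemma 3 to the frame of Lemma 4. If $n\ge1$, then $\sqrt q\,T(q)\le C\Lambda^{5/2}W^*$. If $n=0$, then $\sqrt q\le C\Lambda^{3/2}$, and the same bound follows from $T(q)\le T(0)$. ∎

## Appendix C: Proof of Theorem 3

*Part (a).* Run one protocol of risk $0$, followed by $2^j$ protocols of risk at most $4^j$ for each integer $0\le j\le\log_4\kappa$. By (2), this can be done in expected time at most $C\Lambda\Psi$.

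Taking $\phi_k=\kappa_k\mathbb 1\{k\in\mathcal B\}$ in (1) shows that a protocol of risk $q$ misses $\mathcal B$ with probability at most $q/\kappa(\mathcal B)$. If $\kappa(\mathcal B)\ge2$, choose $j$ with $4^j\le\kappa(\mathcal B)/2<4^{j+1}$. The expected number of rounds that hear $\mathcal B$ is then at least
$$1+2^{j-1}\ge\big(1+\sqrt{\kappa(\mathcal B)}\big)/6.$$
If $\kappa(\mathcal B)<2$, the first protocol alone gives the right-hand bound.

Let $\nu$ be the expected total number of rounds. The decision to run round $t$ is independent of $\mathcal A(t)$, so each set $\mathcal A$ occurs $\nu\Pr[\mathcal A]$ times in expectation. Define
$$\pi(\mathcal S\mid\mathcal A)=\frac{\mathbb E\,\#\{t:\mathcal A(t)=\mathcal A,\ \mathcal S(t)=\mathcal S\}}{\nu\Pr[\mathcal A]}.$$
For this policy, $\nu\bar\tau$ is the expected duration above, and $\nu h(\mathcal B)$ is the expected number of rounds that hear $\mathcal B$. Hence (3) holds with $\Gamma=6\nu\bar\tau\le C\Lambda\Psi$.

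*Part (b).* Define $T_\pi$ and $\Psi_\pi$ as in (2), using only protocols that follow the given policy $\pi$. Appendix A applies unchanged, so it suffices to bound $\Psi_\pi$ by $C\Lambda\kappa^{1/4}\Gamma$ or $C\Lambda\sqrt N\Gamma$, as appropriate.

Now write $\nu=\Gamma/\bar\tau\ge1$. Each client is heard with probability at least $1/\nu$ per round, so $T_\pi(0)\le C\Lambda\Gamma$. Let $1\le q<\kappa$.

Suppose first that all nonempty sets are served, so that $\nu\ge\sqrt\kappa$. The numbers $p_k=\kappa_k/(\nu\sqrt\kappa)$ satisfy $\sum_{k\in\mathcal B}p_k\le h(\mathcal B)$ for every $\mathcal B$. By the supply–demand theorem [22], this condition allows us to select at most one heard client per round so that $k$ is selected with probability $p_k$.

Giving the selected client weight $1/p_k$ is unbiased and has risk at most $\nu\sqrt\kappa$. Averaging $\lceil\nu\sqrt\kappa/q\rceil$ rounds gives $T_\pi(q)\le2\Gamma\sqrt\kappa/q$. Multiplying by $T_\pi(q)\le C\Lambda\Gamma$ yields $qT_\pi(q)^2\le C\Lambda\Gamma^2\sqrt\kappa$, as required.

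Suppose next that only single clients are served, and write $h_k=h(\{k\})$. Then $\kappa_k\le\nu^2h_k^2$, and so $\kappa\le\nu^2N$. Run
$$s=\big\lceil\nu\sqrt{8\Lambda N/q}\big\rceil\le2\nu\sqrt{8\Lambda N/q}$$
rounds, and weight the clients as follows.

- If $sh_k\ge2\Lambda$, give $k$ weight $1$ when it is heard. By Cauchy–Schwarz, these clients contribute risk at most $\kappa\exp(-2\Lambda)\le1/4$.
- Otherwise, give $k$ weight $1/(sh_k)$ for each round in which it is heard. These weights are unbiased. A round hears at most $N$ clients, so they contribute risk at most $(N/s)\max\kappa_k/h_k\le2\Lambda N\nu^2/s^2\le q/4$, where the maximum is over these clients.

By the triangle inequality, the total risk is at most $q$. Hence $\sqrt q\,T_\pi(q)\le C\sqrt{\Lambda N}\,\Gamma$.

The final claim of the theorem follows from (a), (b) and Theorem 2. ∎

## Appendix D: Proof of Theorem 4

*Proof of Lemma 2.* Give $\mathcal K$ the uniform measure. Let $E_i$ average a function over attribute $i$, and let $\bar\phi$ be the mean of $\phi$. Each $2E_i-\mathrm{Id}$ is a reflection that preserves the mean. Hence $U=\prod_i(2E_i-\mathrm{Id})$ is a mean-preserving isometry of $L^2$. Expanding this product gives
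$$\sum_{I\ne\emptyset}\omega_I\Big(\prod_{i\notin I}E_i\Big)\phi=\bar\phi-\frac{U\phi-\bar\phi}{2^d-1}.$$

The recorded point $a=(a_1,\dots,a_d)$ is uniform on $\mathcal K$. Given $a$, the expectation of $\frac1K\sum_kw_k\phi_k$ is the left side evaluated at $a$. It therefore has mean $\bar\phi$ and variance at most $\|\phi\|_{L^2}^2/(2^d-1)^2$.

The draws add variance at most $5^{-d}\sum_I\omega_I^2\|\phi\|_{L^2}^2\le\|\phi\|_{L^2}^2/(2^d-1)^2$. So the risk is at most $2\kappa/(2^d-1)^2\le4^{1-d}\kappa$. A round makes at most $2^d5^d$ draws. ∎

*Upper bound.* Slow clients add at most $R\cdot10^d\cdot20^{-d}=1$ to the expected duration of a round of Algorithm 2. Waiting for each attribute takes at most $2d$ rounds on average. Averaging four runs gives risk at most $1$, so $T(1)\le12d^2$.

Two rounds with full availability suffice to hear everyone, so $T(0)\le4R$. Thus $\Psi\le4R+12d^2R$, and Theorem 1 applies.

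*The frame.* Index the coordinates of $\mathbb R^{dM}$ by slices. Let $u_k$ equal $d^{-1/2}$ on the $d$ slices containing $k$, and $0$ elsewhere. Let $\bar u$ be the mean of the $u_k$. With $\eta^2=1/(8dR)$, put
$$b_k=\sqrt{\kappa/(2K)}\,(\eta,\ u_k-\bar u),\qquad v=(1,0).$$
This is a frame with $\lambda=\kappa\eta^2/2=R/(16d)$.

Suppose there are $s\le R$ distinct slices such that every heard client lies in exactly one of them. Let $\varphi$ equal $-\eta\sqrt d/(1-s/M)$ on these slices and $0$ elsewhere. Then $(1,\varphi)$ is orthogonal to every heard $b_k$, and $\|\varphi\|^2\le4\eta^2dR=1/2$. So the frame is not exposed.

*Index schedulers are slow.* Fix the losses, the seed and the rounds before an epoch that the algorithm starts. Let $\theta\ge1$ be the expected time spent in this epoch. Number the next $R$ rounds from $1$ to $R$, and draw their availability and latencies whether or not they are run.

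Call the index that a client would have if it had not been scheduled in this epoch its *frozen index*. Let $n_*=2d\cdot20^d$, so that $M=R^3n_*$. When $\mathcal A(t)$ is a slice, let $\mathcal P_t$ consist of its $n_*$ members ranked highest by frozen index. By Definition 1, $\mathcal P_t$ is determined by $t$ and $\mathcal A(t)$. Consider four events.

1. For some $t\ne t'$, both rounds have slices and $\mathcal P_t\cap\mathcal A(t')\ne\emptyset$. A given client lies in a random slice with probability $1/M$, so this event has probability at most $R^2n_*/M=1/R$.
2. Some $\mathcal P_t$ has no member with latency $R$ in round $t$. This has probability at most $R\exp(-2d)\le1/R$.
3. The epoch includes a round with full availability. Every round lasts at least $1$, so this has probability at most $\theta/R$.
4. The epoch lasts time at least $R$. This has probability at most $\theta/R$.

Suppose none occurs. Then the epoch has fewer than $R$ rounds, all with slices, and no client with latency $R$ is scheduled.

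We claim that $\mathcal S(t)\subseteq\mathcal P_t$ throughout the epoch. If this holds before round $t$, then no member of $\mathcal A(t)$ has been scheduled in the epoch, because event 1 fails. The actual ranking in round $t$ is therefore the frozen one. If $\mathcal S(t)$ were not contained in $\mathcal P_t$, it would contain $\mathcal P_t$. It would then contain a client with latency $R$, because event 2 fails. This proves the claim.

Every heard client thus lies in exactly one slice of the epoch, and the epoch is not completed. Hence completion has probability at most $4\theta/R$, and the algorithm is $R/4$-slow. For large $d$, Lemma 3 gives
$$W^{\rm idx}\ge cR^{3/2}d^{-3/2}\ln(1/\epsilon).$$
Since $R=\sqrt\kappa$ and $d=\log_4\kappa$, the theorem follows. ∎

## Appendix E: Proof of Theorem 5

Take $d=\lceil\log_4(1536J^2\kappa/\epsilon)\rceil$, $N=10^d$ and $M=\lceil100N/\epsilon^2\rceil$. In every round a uniformly random slice is available, and all rounds last one unit.

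*Upper bound.* By Lemma 2, Algorithm 2 is unbiased with risk $q\le\epsilon/(384J^2)\le q_1$. Use it at every level of Algorithm 1, including level $0$. The derivation of (8) remains valid.

Inequality (4), applied to $x_0$ and $x^*$, and Assumption 2 give $\sum_k\|\nabla f_k(x_0)\|^2/\kappa_k\le4\Delta(x_0)+2$. Therefore
$$\mathbb E\Delta(\bar y)\le\tfrac12\Delta(x_0)+8Jq\,(4\Delta(x_0)+2)\le\tfrac34\Delta(x_0)+\epsilon/8.$$
So $C\ln(1/\epsilon)$ stages suffice. Each uses at most $C\sqrt\kappa$ runs of $d^2$ expected rounds.

*Lower bound.* Let $\mu=20\sqrt\epsilon$ and $s=\lfloor1/(16d\mu^2)\rfloor$. Draw $a$ uniformly from $\{\mu,-\mu\}$, and draw a standard Gaussian vector $g\in\mathbb R^{dM}$. With $u_k$ as in Appendix D, put
$$\phi_k=a+\langle g,u_k\rangle,\qquad f_k(x)=(x-\phi_k)^2/(2K).$$
The minimizer is $\bar\phi$, and $\bar\phi-a$ has variance $1/M$. The empirical variance of $\phi$ is at most $\|g\|^2/(dM)$.

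With probability at least $0.99$, we have $|\bar\phi-a|<\mu/2$ and the empirical variance is at most $2$. Both assumptions then hold. By Markov's inequality, an algorithm with $\mathbb E\Delta(\hat x)\le\epsilon$ on such losses recovers the sign of $a$ with overall probability at least $0.97$.

For $t\le s$, let $\mathcal P_t$ be the $N$ highest-ranked members of $\mathcal A(t)$, with indices frozen at the start. As in Appendix D, except with probability $s^2N/M\le0.01$, no $\mathcal P_t$ meets another of the $s$ slices. In that case $\mathcal S(t)\subseteq\mathcal P_t$ for all $t\le s$.

Fix a seed and slices for which this holds. On $\bigcup_t\mathcal P_t$, changing $a$ from $-\mu$ to $\mu$ has the same effect as adding $2\mu\sqrt d$ to the $s$ corresponding coordinates of $g$. The two laws of the observations therefore differ in total variation by at most $\mu\sqrt{ds}\le1/4$.

The probability of stopping within $s$ rounds with the correct sign is thus at most $5/8+0.01$. With probability at least $0.3$, the losses satisfy both assumptions and more than $s$ rounds are used. The worst-case expected number of rounds is at least $0.3(s+1)\ge c/(d\epsilon)$. ∎
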